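\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\medskip\noindent\textit{#1}}

\begin{document}
\title{The Equipartition Rate and the Coding Radius of Finitary Isomorphisms over Countably Infinite Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two memoryless sources of equal finite entropy can be recoded into each other by a stationary invertible map that computes each output letter from a finite window of the input. We determine the best possible order of the tail of the window radius under three conditions: one alphabet is infinite with non-lacunary probabilities, the target distribution has a regular tail, and the two log-likelihoods have different variances. The answer is an explicit function of the rate of convergence in the asymptotic equipartition property. If both tails are regular, one isomorphism is optimal in both directions. For example, from fair bits the optimal tail is $n^{-1/2}/\log\log n$ for a Poisson target and $n^{-1/2}/\log n$ for a power-law target, and heavier targets give every exponent between $1/2$ and $1$. We also show that the square-root obstruction of Harvey and Peres holds whenever the target's log-likelihood has an exponential moment, and can fail when all its polynomial moments are finite.
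\end{abstract}

\section{Introduction}
The asymptotic equipartition property is the reason why entropy governs source coding \cite{cover}. A rate of convergence in this property should therefore say how efficient a code can be. This paper establishes such a link for stationary codes that lose no entropy.

Let $p=\{p_k\}$ be a distribution on a finite or countably infinite alphabet. We number the letters $1,2,\dots$ so that $p_1\ge p_2\ge\dots>0$, and write $I_p(k)=-\log p_k$, with natural logarithms. Let $(X_t)_{t\in\mathbb Z}$ be independent and identically distributed (i.i.d.) with law $p$. The mean $h$ of $I_p(X_0)$ is the entropy, which we assume to be positive and finite. Its variance $V(p)\in[0,\infty]$ is the varentropy. We call
\begin{align*}
\eps_p(n)=\E\left|\frac1n\sum_{t=1}^n I_p(X_t)-h\right|
\end{align*}
the \emph{equipartition rate}. Zhao \cite{zhao} proved a Bernstein-type inequality for the average above under the condition
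\begin{align}
\sum_k p_k^{1-r}\le C_r<\infty\quad\text{for some }0<r<1. \label{zhao}
\end{align}
It gives $\eps_p(n)=O(n^{-1/2})$. For heavier tails the rate can be much slower.

Let $q$ be a second distribution with the same entropy. A \emph{code} from $p$ to $q$ is a measurable map $\phi$ that commutes with the shift and for which $Y=\phi(X)$ is i.i.d.\ with law $q$. Its \emph{coding radius} $R_\phi$ is the least $n$ such that $X_{-n},\dots,X_n$ determine $Y_0$ almost surely. The code is \emph{finitary} if $R_\phi<\infty$ almost surely. It is a \emph{finitary isomorphism} if it also has a finitary inverse.

We show that, under the conditions listed in the abstract, the optimal tail is
\begin{align}
\PP(R_\phi>n)\asymp\Psi_q^{-1}\big(\eps_p(n)+\eps_q(n)\big). \label{motivating}
\end{align}
Here $\Psi_q(u)$ is the contribution to $\E\log(1+Y_0)$ of the rarest letters of total probability $u$, and $\asymp$ means equality up to constant factors. Optimal means that some finitary isomorphism satisfies \eqref{motivating} and that no finitary code has a tail of smaller order. For a finite target alphabet $\Psi_q(u)\asymp u$, so the tail is the equipartition rate itself. The following table gives the optimal tails between fair bits and a distribution $q$ of entropy $\log 2$.
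\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
Distribution $q$ & Bits to $q$ & $q$ to bits\\
\hline
Poisson or negative binomial & $n^{-1/2}/\log\log n$ & $n^{-1/2}$\\
$q_k\asymp k^{-\alpha}$, $\alpha>1$ & $n^{-1/2}/\log n$ & $n^{-1/2}$\\
$q_k\asymp k^{-1}\exp(-(\log k)^{\gamma})$, $0<\gamma<1$ & $n^{-1/2}/(\log n)^{1/\gamma}$ & $n^{-1/2}$\\
$q_k\asymp k^{-1}(\log (k+1))^{-1-\beta}$, $\beta>2$ & $n^{-\beta/(2\beta-2)}$ & $n^{-1/2}$\\
$q_k\asymp k^{-1}(\log (k+1))^{-1-\beta}$, $1<\beta<2$ & $n^{-1}$ & $n^{1/\beta-1}$\\
\hline
\end{tabular}
\end{center}

Coding radii have mostly been studied for finite alphabets. There, Keane and Smorodinsky \cite{ks79} proved that sources of equal entropy are finitarily isomorphic. Parry \cite{parry} and Schmidt \cite{schmidt} showed that the mean radius cannot be finite in both directions unless $p=q$. Harvey and Peres \cite{hp} proved that $V(p)\ne V(q)$ forces $\E R_\phi^{1/2}=\infty$. Gabor \cite{gabor1} constructed isomorphisms with all moments below $1/2$, and extended the obstruction to $\mathbb Z^d$ in \cite{gabor2}. For countable alphabets, Meyerovitch and Spinka \cite{ms} proved that finitary isomorphisms exist, but we know of no earlier determination of their radius. The table shows that the threshold $1/2$ can fail on either side.

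Section \ref{sec:main} proves \eqref{motivating}, together with a weighted version that needs no regularity. The markers and the alternating use of a marriage lemma are due to Keane and Smorodinsky \cite{ks77,ks79}, and the converse builds on the argument of \cite{hp}. We add a rule that postpones the letters carrying the most entropy, and a Bernstein-type bound over many scales at once, which avoids logarithmic losses. Section \ref{sec:rate} evaluates the rate and locates the role of \eqref{zhao}. We do not determine the optimal tail when $\eps_p(n)/\eps_q(n)$ approaches $1$, as happens for equal finite varentropies. Our upper bound still holds there but need not be sharp.

\section{Main Result}\label{sec:main}
We use two assumptions, stated for $q$. The first is needed for only one of the two sources.

\medskip
\textbf{Assumption 1} (non-lacunary probabilities). There is $\eta>0$ such that every number in $[0,\eta]$ equals $\PP((Y_0,Y_1)\in S)$ for some set $S$ of pairs of letters.

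\medskip
\textbf{Assumption 2} (regular tail). There is $C<\infty$ such that, for every letter $k\ge2$,
\begin{enumerate}[label=(\roman*)]
\item $\E[\log Y_0\mid Y_0\ge k]\le C\log k$;
\item some set $A$ of pairs of letters has $\PP((Y_0,Y_1)\in A)\ge \PP(Y_0\ge k)/C$, and the law of $(Y_0,Y_1)$ conditioned on $A$ has entropy at least $(\log k)/C$.
\end{enumerate}

Every distribution in the table satisfies both assumptions, and every finite distribution satisfies the second (Theorem \ref{thm:families}). Define
\begin{align*}
K_q(s)=\max\{k:\PP(Y_0\ge k)\ge s\},\qquad \Psi_q(u)=\int_0^u\log(1+K_q(s))\,ds .
\end{align*}
Since $q_k\le 1/k$, we have $\log(1+k)\le 1+I_q(k)$, so $\Psi_q$ is finite. It is also concave and strictly increasing, and $\E[\log(1+Y_0);F]\le\Psi_q(\PP(F))$ for every event $F$. In particular, the \emph{weighted tail} of a code satisfies
\begin{align}
T_\phi(n):=\E[\log(1+Y_0);R_\phi>n]\le\Psi_q\big(\PP(R_\phi>n)\big). \label{weighted}
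\end{align}

Under Assumption 2, apply (i) with $k=K_q(u)+1$, if that letter exists. This gives a constant $\kappa\ge1$ such that
\begin{align}
\Psi_q(u)\le\kappa u\log(1+K_q(u)). \label{reg1}
\end{align}
Thus $u^{-1/\kappa}\Psi_q(u)$ is nondecreasing. Together with concavity, this yields
\begin{align}
\lambda\Psi_q^{-1}(t)\le\Psi_q^{-1}(\lambda t)\le\lambda^\kappa\Psi_q^{-1}(t)\qquad(\lambda\ge1,\ \lambda t\le\Psi_q(1)). \label{reg2}
\end{align}

We first record some facts about the equipartition rate. Part (ii) is of the type proved by Klass \cite{klass}. For $b>0$ and $x\ge 0$, let $\chi_b(x)=x^2/(b(x+b))$. This function is convex and increasing, and $\chi_b(\lambda x)\le\lambda^2\chi_b(x)$ for $\lambda\ge1$.

\begin{proposition}\label{prop:rate}
The following hold with an absolute constant $C$.
\begin{enumerate}[label=(\roman*)]
\item The sequence $\eps_p(n)$ is nonincreasing and tends to $0$, and $n\eps_p(n)$ is nondecreasing. For $m\le n$, we have $\eps_p(m)\le C\sqrt{n/m}\,\eps_p(n)$.
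\item If $b\ge n\eps_p(n)$ and $b>0$, then $\E\chi_b(|I_p(X_0)-h|)\le C/n$.
\item $\sqrt n\,\eps_p(n)\to\sqrt{2V(p)/\pi}$, also when $V(p)=\infty$.
\end{enumerate}
\end{proposition}
\begin{proof}
Put $\xi_t=I_p(X_t)-h$ and $Z_n=(\sum_{t=1}^n\xi_t^2)^{1/2}$. The Marcinkiewicz--Zygmund inequality \cite[Section 10.3]{chow} says that $n\eps_p(n)\asymp\E Z_n$, with absolute constants.

The first sentence of (i) follows from Jensen's inequality and the law of large numbers in $L^1$. Splitting the sum into groups of $m$ terms and using convexity of the Euclidean norm gives $\E Z_n\ge\lfloor n/m\rfloor^{1/2}\E Z_m$, which proves the second.

For (ii), let $Z_n^{(t)}$ omit the $t$-th term. Then $Z_n\ge\sum_t\xi_t^2/(|\xi_t|+Z_n^{(t)})$. Independence and Jensen's inequality give $\E Z_n\ge n\E[\xi_1^2/(|\xi_1|+\E Z_n)]$. Now use $\E Z_n\le Cb$.

For finite $V(p)$, part (iii) is the central limit theorem with uniform integrability. Otherwise $Z_n/\sqrt n\to\infty$ almost surely, and Fatou's lemma applies.
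\end{proof}

We also need a countable form of the marriage lemma of \cite{ks77}. Regard the support of a law on a product of two countable sets as a bipartite graph. Call a point of the first set \emph{split} if it has at least two neighbors.

\begin{proposition}\label{prop:marriage}
For every such law $\nu^0$, there is a law $\nu$ with the same marginals and with support contained in that of $\nu^0$, such that the split points of $\nu$ can be assigned distinct neighbors.
\end{proposition}
\begin{proof}
The laws with the required marginals and support form a nonempty convex set, which is compact in $\ell^1$ by tightness. Take an extreme point $\nu$. Its support has no cycle, since mass could be added and removed alternately along one. Choose a root in each component of this forest, and assign to each split point one of its children.
\end{proof}

From now on, write $\eps(n)=\eps_p(n)+\eps_q(n)$.

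\begin{theorem}[Main result]\label{thm:main}
Let $p$ and $q$ have the same entropy $h\in(0,\infty)$, and let one of them satisfy Assumption 1. Then there is a finitary isomorphism $\phi$ from $p$ to $q$ such that
\begin{align*}
T_\phi(n)+T_{\phi^{-1}}(n)=O(\eps(n)).
\end{align*}
The same isomorphism satisfies
\begin{align*}
\PP(R_\phi>n)&=O\big(\Psi_q^{-1}(\eps(n))\big)\quad\text{if $q$ satisfies Assumption 2,}\\
\PP(R_{\phi^{-1}}>n)&=O\big(\Psi_p^{-1}(\eps(n))\big)\quad\text{if $p$ satisfies Assumption 2.}
\end{align*}
\end{theorem}

The proof cuts both sequences into the same nested blocks. At each level, one source is viewed with some letters erased, and the erased entropy decreases geometrically with the level. On a typical block, this view is fine enough to determine the previous view of the other source. Each level may fail with a small constant probability, but a letter stays undecided only if every level that could decide it fails.

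\begin{proof}
By symmetry, assume that $q$ satisfies Assumption 1. Its alphabet is then infinite, so $V(q)>0$ and $\eps(n)\ge cn^{-1/2}$. Positive constants $c,C$ depend only on $p$ and $q$. We choose three large parameters $\Lambda,\Gamma,j_0$, in this order, with $j_0$ even. Constants $C'$ may also depend on them.

\step{Step 1: Cells.}
Choose letters $x\ne x'$ of the first source with $p_x\le e^{-h}$. For an integer $a\ge7$, a \emph{marker} of $X$ is a word
\begin{align*}
x^a\,x'\,z\,v\,s\,x',
\end{align*}
where $z\in\{xx',x'x\}$ and $v,s$ are arbitrary pairs of letters. Markers of $Y$ have the same form, with the letters $1,2$ in place of $x,x'$ and with $s$ restricted to a set $S$. The two marker probabilities are $2p_x^{a+1}p_{x'}^3$ and $2q_1^{a+1}q_2^3\,\PP((Y_0,Y_1)\in S)$. Since $q_1>e^{-h}$, Assumption 1 lets us make them equal when $a$ is large. We also take $a$ so large that
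\begin{align}
\sum_{\ell\ge a+8}2e^{-h\ell}\le\frac14. \label{lengthsum}
\end{align}

Two markers cannot overlap, because a marker ends in $x'$ and contains $x^a$ only at its start. Hence the probability that markers start at all sites of a given finite set is the same for $X$ and $Y$. The marker positions therefore have the same law.

A \emph{cell} is a marker together with the letters up to the next marker. Given a marker at site $0$, the cells are i.i.d., and the probability of a cell is the product of the probabilities of its letters. We work with this sequence of cells. It is related to the stationary sequence by the Palm formula: the expected sum of a quantity over the sites of a cell is the mean cell length times its stationary mean.

A cell consists of three independent parts: the fair bit $z$, the pair $v$ of i.i.d.\ letters, and the word $w$ of all remaining letters. Its length $\ell$ has the same law for both sources, with an exponential tail. Appending $x$ to a cell of $X$ creates no marker, so
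\begin{align}
\PP(\ell\ge t+1)\ge p_x\PP(\ell\ge t). \label{lengthratio}
\end{align}
The code will preserve $z$ and $\ell$. We call $(v,w)$ the \emph{content} of the cell.

For either source, let $I_t$ be minus the logarithm of the probability of the letter at site $t$. Define $I(v)$ and $I(w)$ in the same way from the laws of $v$ and $w$. Put
\begin{align*}
G=\sum_{t\in\text{cell}}(1+I_t),\qquad\tau=h\ell-\log2 .
\end{align*}
Then $I(v)+I(w)=\sum_{t\in\text{cell}}I_t-\log 2\le G$. By the Palm formula, the content has entropy $\E\tau$ for both sources.

Let $b=n\eps(n)$. Proposition \ref{prop:rate}(ii) and $b\ge c\sqrt n$ give $\E\chi_b(1+I_0)\le C/n$ for the stationary source. By convexity, $\chi_b(G)\le\ell\sum_{t\in\text{cell}}\chi_b(1+I_t)$. The length of the cell covering site $0$ is at most the distance between the starts of the nearest markers lying wholly to its left and wholly to its right. That distance is independent of $I_0$ and has an exponential tail. The Palm formula thus gives $\E[\ell^2\chi_b(G)]\le C/n$, and so
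\begin{align}
\E[\ell^2;G>b]\le\frac Cn,\qquad \E[G;G>b]\le C\eps(n),\qquad\E\min(G,b)^2\le\frac{Cb^2}n. \label{cell}
\end{align}

\step{Step 2: Blocks.}
For $j\ge j_0$, set
\begin{align*}
\delta_j=\Lambda^{-j},\qquad n_j=\min\{n:\eps(n)\le\delta_j/\Gamma\},\qquad b_j=n_j\eps(n_j).
\end{align*}
Proposition \ref{prop:rate}(i) gives $\eps(n_j)\ge\delta_j/(2\Gamma)$, $n_{j+1}/n_j\ge\Lambda/2$ and $b_{j+1}/b_j\ge c\sqrt\Lambda$. We may thus assume that $n_{j+1}\ge20n_j$ and $b_{j+1}\ge2b_j$.

The blocks are built from the bits $z$. Choose $k$ with $2n_j\le2^k<4n_j$. A cell is a \emph{seed} of level $j$ if the bit pattern $10^{k-1}$ starts there and at none of the next $n_j-1$ cells. Seeds are at least $n_j$ apart, and a given cell is a seed with probability at least $1/(8n_j)$. So any $3n_j$ consecutive bits reveal a seed with probability at least $1/8$.

Cut each gap between seeds into intervals of $n_j$ cells, adding the remainder to the last interval. For $j>j_0$, move each cut to the nearest boundary of level $j-1$ at or to its left. This gives nested partitions into \emph{blocks}, and a block $B$ of level $j$ has $n_j/2\le|B|\le3n_j$ cells. Its \emph{children} are the blocks of level $j-1$ inside it. Let $B_j$ be the block of level $j$ containing cell $0$.

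Let $\rho(B)$ be the length of the shortest window of sites that contains $B$ and whose letters determine $B$ and all its sub-blocks. To determine $B_j$, it suffices to find a seed of every level $l\le j$ on each side of the cells numbered $-4n_j,\dots,4n_j$. The seed estimate, summed over $l$, and the exponential tail of $\ell$ give
\begin{align}
\PP(\rho(B_j)>tn_j)\le Ce^{-ct}\qquad(t\ge1). \label{window}
\end{align}
In Steps 3--5 we condition on the bits. The blocks are then fixed, and the contents remain i.i.d.

\step{Step 3: Erasures.}
Fix one of the sources, and drop its subscript from $\Psi$ and $K$. If it satisfies Assumption 2, let $u_j=\Psi^{-1}(\delta_j)$, and let $A_j$ be the set in part (ii) of that assumption for $k=K(u_j)$. Otherwise let $u_j=\delta_j$ and $A_j=\{1,2\}^2$. In both cases $u_{j+1}\le u_j/\Lambda$ and $\PP(v\in A_j)\ge cu_j$. Moreover, the law of $v$ conditioned on $A_j$ has entropy at least $c\delta_j/u_j$; in the first case this follows from \eqref{reg1}.

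By \eqref{lengthratio}, we can choose $t_j$ such that
\begin{align*}
cu_j\le\PP(\ell\ge t_j,\ v\in A_j)\le u_j .
\end{align*}
Let $E_j=\bigcup_{i\ge j}\{\ell\ge t_i,\ v\in A_i\}$, so that $\PP(E_j)\le2u_j$. At level $j$ we erase $v$ if $E_j$ occurs or $I(v)>b_j$, and we erase $w$ if $I(w)>b_j$. The \emph{view} of the cell consists of $\ell$ and the parts that are not erased. The erasure events decrease with $j$, and each view determines the earlier ones.

Give the letter $k$ the weight $\log(1+k)$. Let $W_j$ be the total weight of the erased letters in a cell, and let $N_j$ be their number. The expected weight of $v$ on $E_j$ is at most $2\Psi(2u_j)$ in the first case above, and at most $4u_j\log3$ in the second. All other erasures require $G>b_j$. Hence \eqref{cell} gives
\begin{align}
\E W_j\le C\delta_j,\qquad\E N_j^2\le C(u_j+1/n_j). \label{erased}
\end{align}
We also have $\Psi(1/n_j)\le b_j/n_j+\E[1+I_0;1+I_0>b_j]\le C\delta_j$. So, by \eqref{reg2},
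\begin{align}
1/n_j\le Cu_j\quad\text{under Assumption 2.} \label{un}
\end{align}

Let $d_j$ be the conditional entropy of the content given the view. Conditioning further on whether $v\in A_j$ shows that $d_j\ge c\delta_j$. Describing each erased letter with the distribution $\{1/(k(k+1))\}$ shows that $d_j\le2\E W_j\le C\delta_j$.

We now assign the odd levels to $X$ and the even levels to $Y$. From here on, a quantity with subscript $j$ refers to the source that owns level $j$. For large $\Lambda$,
\begin{align}
d_j\ge c\delta_j,\qquad d_{j-1}\ge5d_j. \label{gap}
\end{align}

\step{Step 4: A Bernstein-type bound over many levels.}
Let $J_j$ be minus the logarithm of the probability of the view, so that $\E[J_j-\tau]=-d_j$. A block $B$ of level $j$ is \emph{typical} if
\begin{align*}
\Big|\sum_{\text{cells of }B}(J_j-\tau+d_j)\Big|\le\frac14d_j|B|.
\end{align*}
We claim that, for every finite set $\mathcal L$ of levels of the same parity,
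\begin{align}
\PP(B_l\text{ is atypical for all }l\in\mathcal L)\le\big(2e^{C-c\Gamma}\big)^{|\mathcal L|}. \label{multi}
\end{align}

Write $J_l=J_l'+J_l''$, where $J_l''$ is minus the logarithm of the joint probability of $\ell$ and the two erasure indicators. Then $\E e^{J_l''/2}\le4\sum_t\PP(\ell=t)^{1/2}\le C$, and
\begin{align*}
0\le J_l'\le I(v)\mathbf 1\{I(v)\le b_l\}+I(w)\mathbf 1\{I(w)\le b_l\}.
\end{align*}
For a level $m$, let
\begin{align*}
U'=\sum_{l\ge m}\frac{J_l'}{b_l},\qquad U''=\sum_{l\ge m}\frac{J_l''+|\tau|}{b_l},
\end{align*}
where $l$ has the parity of $m$. Since $b_l$ at least doubles at each level, $U'\le4$. By \eqref{cell}, $\|U'\|_2\le C\sum_{l\ge m}n_l^{-1/2}\le Cn_m^{-1/2}$. By convexity, $\E\exp(cb_mU'')\le C$. Put $g(t)=t^2e^t$. For large $j_0$, it follows that
\begin{align*}
\E g(U'+U'')\le\E g(2U')+\E g(2U'')\le C/n_m+C/b_m^2\le C/n_m .
\end{align*}

Fix signs $\sigma_l=\pm1$. For each cell, let $Z$ be the sum of $\sigma_l(J_l-\tau)/b_l$ over those $l\in\mathcal L$ for which $B_l$ contains the cell. If $m$ is the lowest such level, then
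\begin{align*}
\log\E e^{Z-\E Z}\le\E[e^Z-1-Z]\le\E g(|Z|)\le C/n_m.
\end{align*}
At most $3n_m$ cells have lowest level $m$. By independence, $\E\exp(\sum(Z-\E Z))\le e^{C|\mathcal L|}$, where the sum is over cells. If all the blocks in \eqref{multi} are atypical, then for some choice of signs
\begin{align*}
\sum(Z-\E Z)\ge\sum_{l\in\mathcal L}\frac{d_l|B_l|}{4b_l}\ge c\Gamma|\mathcal L| .
\end{align*}
Markov's inequality and a union bound over the signs prove \eqref{multi}.

\step{Step 5: Nested couplings.}
A block $B$ of level $j$ receives a \emph{label} $\lambda_B$, which is a function of the source that owns the level. The label records whether $B$ is typical. If so, it also records the views of all cells of $B$. If not, it records the labels of the sub-blocks of level $j-2$, or just the cell lengths when $j\le j_0+1$. In every case, $\lambda_B$ determines the cell lengths and the labels of any sub-blocks of level $j-2$.

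Let $\tau(\lambda)$ be the sum of $\tau$ over the cells of a label. A typical label satisfies
\begin{align}
e^{-\tau(\lambda)+3d_j|B|/4}\le\PP(\lambda_B=\lambda)\le e^{-\tau(\lambda)+5d_j|B|/4}. \label{label}
\end{align}
We show by induction that, summing over all possible labels,
\begin{align}
\Omega_B:=\sum_\lambda e^{-\tau(\lambda)+d_j|B|/2}\le\frac12. \label{kraft}
\end{align}
By \eqref{label}, the typical labels contribute at most $e^{-d_j|B|/4}\le1/4$. At the first two levels, \eqref{lengthsum} shows that the other labels contribute at most $(e^{d_j/2}/4)^{|B|}\le1/4$. At later levels, since $d_j\le d_{j-2}$, they contribute at most the product of $\Omega_{B'}$ over the sub-blocks $B'$ of level $j-2$. This is again at most $1/4$.

Let $\mu_B$ be the list of labels of the children of $B$, which is a function of the other source. At level $j_0$, let it be the list of cell lengths of the other source. Write $P$ and $Q$ for the laws of the contents $\mathbf x$ and $\mathbf y$ of the two sources on $B$. We construct couplings of the form
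\begin{align}
\pi_B(\mathbf x,\mathbf y)=P(\mathbf x)Q(\mathbf y)f_B(\lambda_B,\mu_B). \label{form}
\end{align}
At level $j_0$, make the cell lengths equal and the contents conditionally independent given the lengths.

At a later level, the product of the children's couplings has the form \eqref{form}. Indeed, for each child $B'$, the label $\lambda_{B'}$ is part of $\mu_B$, and $\mu_{B'}$ is determined by $\lambda_B$. Apply Proposition \ref{prop:marriage} to the law of $(\lambda_B,\mu_B)$ under this product. Let $f_B$ be the density of the resulting law $\nu_B$ with respect to the product of its marginals. Then \eqref{form} is a coupling of $P$ and $Q$, and \emph{its support is contained in the product of the children's supports}. We make the same choices for all blocks with the same subdivision.

Call $B$ split if $\lambda_B$ is a split point of $\nu_B$. Split labels are assigned distinct neighbors $\mu$, and neighbors have equal cell lengths. Using \eqref{label}, then \eqref{kraft} for the children, and then \eqref{gap}, we obtain
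\begin{align}
\PP(B\text{ is typical and split})\le e^{5d_j|B|/4}\sum_\mu e^{-\tau(\mu)}\le e^{(5d_j/4-d_{j-1}/2)|B|}\le e^{-cb_j}. \label{split}
\end{align}

\step{Step 6: The isomorphism.}
If a block $B$ of odd level is not split, then $X$ determines $\mu_B$. It therefore determines the views of $Y$ in every typical child of $B$. We declare the letters visible in these views to be the letters of $\phi(X)$, and we copy the bits $z$. Decisions at different levels agree, because the supports are nested. The even levels above $j_0$ define a map $\psi$ from $Y$ to $X$ in the same way.

Fix an odd level $j$ and an integer $n\ge n_j$. Say that an odd level $l\le j$ \emph{fails} if $B_l$ is atypical or split, or $B_{l-1}$ is atypical, or $\rho(B_l)>n$. For even $i$ with $j_0\le i<j$, let $F_{i,j}$ be the event that all odd levels in $(i,j]$ fail. Let $\kappa\ge1$ be valid in \eqref{reg2} for each source that satisfies Assumption 2. We claim that, for large $\Gamma$ and under any coupling of the sources with the same bits,
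\begin{align}
\PP(F_{i,j})\le C'(2\Lambda^\kappa)^{-2(j-i)}. \label{fail}
\end{align}

Put $m=j-i$, and consider the odd levels in the middle third of $[i,j]$. By \eqref{split} and \eqref{window}, the probability that one of them has a typical split block, or has $\rho(B_l)>n$, is at most $Cm\exp(-c2^{m/3})$. Outside this event, $F_{i,j}$ forces one source to have atypical blocks at $m/12-1$ or more levels in $[i,j]$. There are at most $2^{m+1}$ sets of such levels. So \eqref{multi} gives \eqref{fail} once $\Gamma$ is large enough.

Let $\pi^{(j)}$ be the coupling in which the bits agree and, given the bits, the blocks of level $j$ are independent with laws $\pi_B$. Under $\pi^{(j)}$, every decision made up to level $j$ agrees with the other sequence. By \eqref{erased} and \eqref{fail}, the probability that some letter of cell $0$ is undecided is at most
\begin{align*}
C(u_i+1/n_i)+C'4^{-(j-i)} .
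\end{align*}
This tends to $0$ as $j\to\infty$ and then $i\to\infty$. Hence $\phi$ is defined almost everywhere, and on every finite set of cells $\pi^{(j)}$ converges in total variation to the law of $(X,\phi(X))$. By the same argument, it converges to the law of $(\psi(Y),Y)$.

Thus $\phi$ and $\psi$ are measure-preserving and mutually inverse. They commute with the shift of cells and preserve cell lengths. By the Palm formula, they define an isomorphism of the stationary sources. It is finitary because each decision uses a finite window.

\step{Step 7: The tails.}
Let $Y=\phi(X)$, and let $j$ be the odd level with $n_j\le n<n_{j+2}$. Then $\delta_j\le C'\eps(n)$. Outside $F_{i,j}$, every letter of cell $0$ of $Y$ that is not erased at level $i$ has coding radius at most $n$. Let $W_{j_0-2}$ and $N_{j_0-2}$ denote the weight and the length of the whole cell. The letters of cell $0$ with radius above $n$ then have total weight at most
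\begin{align}
W_{j-1}+\sum_{i\text{ even},\ j_0\le i<j}\Delta_i\mathbf 1_{F_{i,j}},\qquad\text{where }\Delta_i=W_{i-2}-W_i. \label{total}
\end{align}

The variable $\Delta_i$ need not be independent of $F_{i,j}$. However, this event is the same for all cells of $B_i$. By stationarity, we may therefore replace $\Delta_i$ in $\E[\Delta_i\mathbf 1_{F_{i,j}}]$ by its average over $B_i$. Given the bits, this is an average of at least $n_i/2$ i.i.d.\ terms. The Cauchy--Schwarz inequality and \eqref{fail} give
\begin{align}
\E[\Delta_i\mathbf 1_{F_{i,j}}]\le C'\left(\E\Delta_i+\frac{\|\Delta_i\|_2}{\sqrt{n_i}}\right)(2\Lambda^\kappa)^{-(j-i)}. \label{cs}
\end{align}
The letters counted in $\Delta_i$ are not erased at level $i$, so $\Delta_i\le2\min(G,b_i)+C\ell$. By \eqref{cell} and \eqref{erased}, the first factor in parentheses is at most $C'\delta_i=C'\Lambda^{j-i}\delta_j$. The expectation of \eqref{total} is thus at most $C'\delta_j$. The Palm formula gives $T_\phi(n)\le C'\eps(n)$.

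If $q$ satisfies Assumption 2, repeat the argument with $N$ in place of $W$. By \eqref{erased}, \eqref{un} and \eqref{reg2}, the first factor in parentheses in \eqref{cs} is at most $C'u_i\le C'\Lambda^{\kappa(j-i)}\Psi_q^{-1}(\delta_j)$. Summing over $i$ and using \eqref{reg2} again gives
\begin{align*}
\PP(R_\phi>n)\le C'\Psi_q^{-1}(\delta_j)\le C'\Psi_q^{-1}(\eps(n)).
\end{align*}
Exchanging odd and even levels proves the bounds for $\phi^{-1}$.
\end{proof}

The converse needs neither assumption, and it applies to codes that are not invertible.

\begin{theorem}\label{thm:converse}
If $p$ and $q$ have the same finite entropy, then every finitary code $\phi$ from $p$ to $q$ satisfies, for all $n\ge1$,
\begin{align*}
\frac18\,|\eps_p(n)-\eps_q(n)|\le\frac1n\sum_{m=0}^{n-1}T_\phi(m)\le\Psi_q\left(\frac{\E\min(R_\phi,n)}n\right).
\end{align*}
\end{theorem}
\begin{proof}
Write $X^n=(X_1,\dots,X_n)$ and $Y^n=(Y_1,\dots,Y_n)$. Let $I(\cdot)$ and $I(\cdot\mid\cdot)$ denote negative log-probabilities and their conditional versions, with means $H(\cdot)$ and $H(\cdot\mid\cdot)$. Then
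\begin{align*}
I(X^n)-I(Y^n)=I(X^n\mid Y^n)-I(Y^n\mid X^n).
\end{align*}
The two terms on the right are nonnegative, and they have equal means because the entropies agree. Therefore
\begin{align*}
n|\eps_p(n)-\eps_q(n)|\le\E|I(X^n)-I(Y^n)|\le2H(Y^n\mid X^n)\le2\sum_{t=1}^nH(Y_t\mid X^n).
\end{align*}
Let $m=\min(t-1,n-t)$. The word $X^n$ determines whether the coding radius at $t$ exceeds $m$, and it determines $Y_t$ if the radius does not. In the remaining case, describe $Y_t$ with the distribution $\{1/(k(k+1))\}$. This gives $H(Y_t\mid X^n)\le2T_\phi(m)$. Each $m$ occurs at most twice, which proves the first inequality. The second follows from \eqref{weighted} and the concavity of $\Psi_q$.
\end{proof}

The two theorems match when, for some $c>0$,
\begin{align}
|\eps_p(n)-\eps_q(n)|\ge c\,\eps(n)\quad\text{for all large }n. \label{apart}
\end{align}
By Proposition \ref{prop:rate}(iii), this holds whenever $V(p)\ne V(q)$ in $[0,\infty]$. It also holds if both varentropies are infinite and one rate is negligible compared with the other.

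\begin{corollary}\label{cor:optimal}
Suppose that the hypotheses of Theorem \ref{thm:main} and condition \eqref{apart} hold, and let $\phi$ be the isomorphism of that theorem. Then $T_\phi(n)\asymp\eps(n)$, and no finitary code from $p$ to $q$ has weighted tail $o(\eps(n))$. If $q$ also satisfies Assumption 2, then the following hold with $u(n)=\Psi_q^{-1}(\eps(n))$, defined for large $n$.
\begin{enumerate}[label=(\roman*)]
\item $\PP(R_\phi>n)\asymp u(n)$, and no finitary code from $p$ to $q$ has tail $o(u(n))$.
\item For $0<\theta<1$, a finitary code from $p$ to $q$ whose radius has a finite moment of order $\theta$ exists if and only if $\sum_n n^{\theta-1}u(n)<\infty$. In that case $\phi$ is such a code.
\end{enumerate}
\end{corollary}
\begin{proof}
Proposition \ref{prop:rate} gives $\sum_{m=1}^n\eps(m)\le Cn\eps(n)$, and $n\eps(n)\to\infty$. So Theorem \ref{thm:converse} rules out a weighted tail $o(\eps(n))$. For an integer $A\ge1$ and large $n$, Proposition \ref{prop:rate}(i) and the two theorems give
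\begin{align*}
c\sqrt A\,n\eps(n)\le\sum_{m<An}T_\phi(m)\le Cn\eps(n)+AnT_\phi(n).
\end{align*}
A large fixed $A$ yields $T_\phi(n)\ge c\eps(n)$. Part (i) now follows from \eqref{weighted} and \eqref{reg2}.

In (ii), convergence of the series is sufficient by (i). Conversely, Theorem \ref{thm:converse} and \eqref{reg2} give $\E\min(R,n)\ge cn\,u(n)$ for the radius $R$ of any finitary code and all large $n$. Necessity follows because $\sum_{n\ge1}n^{\theta-2}\min(R,n)\le C_\theta R^\theta$.
\end{proof}

\section{Determining the Rate in the Bound}\label{sec:rate}
To apply \eqref{motivating}, one has to check the assumptions and find the orders of $\Psi_q^{-1}$ and of the equipartition rates. We do this for five families, each subject to our convention that the entropy is positive.

\begin{theorem}\label{thm:families}
Every distribution below satisfies Assumption 2, and those in (ii)--(v) satisfy Assumption 1. As $t\to0$, the following hold.
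\begin{enumerate}[label=(\roman*)]
\item If the alphabet is finite, then $\Psi_q^{-1}(t)\asymp t$.
\item If $q$ is Poisson or negative binomial, then $\Psi_q^{-1}(t)\asymp t/\log\log(1/t)$.
\item If $q_k\asymp k^{-\alpha}$ with $\alpha>1$, then $\Psi_q^{-1}(t)\asymp t/\log(1/t)$.
\item If $q_k\asymp k^{-1}\exp(-(\log k)^\gamma)$ with $0<\gamma<1$, then $\Psi_q^{-1}(t)\asymp t/(\log(1/t))^{1/\gamma}$.
\item If $q_k\asymp k^{-1}(\log(k+1))^{-1-\beta}$ with $\beta>1$, then $\Psi_q^{-1}(t)\asymp t^{\beta/(\beta-1)}$.
\end{enumerate}
The varentropy is finite except in (v) with $\beta\le2$. There, $\eps_q(n)\asymp n^{1/\beta-1}$ for $\beta<2$, and $\eps_q(n)\asymp\sqrt{(\log n)/n}$ for $\beta=2$.
\end{theorem}
\begin{proof}
Case (i) is immediate, with $A$ the set of all pairs. The same set handles any bounded range of $k$ in the other cases.

For Assumption 1, list the probabilities of pairs in nonincreasing order. By Kakeya's greedy argument, it suffices that every sufficiently small term $a$ is at most the sum of the later terms. Except in the Poisson case, $q_{l+1}/q_l\ge c>0$. For small $a$ and each $k\le\lceil1/c\rceil$, there is then an $l$ with $ca\le q_kq_l<a$. These terms sum to at least $a$.

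In the Poisson case, let $M_s$ be the largest probability of a pair of values with sum $s$, so that $M_{s+1}\ge cM_s/s$. Take the largest $s$ with $M_s\ge a$. The pair probabilities with this sum are proportional to binomial coefficients. They fall below $a$ within $O(\sqrt{s\log s})$ steps of the center, where consecutive ratios tend to $1$. For small $a$, at least two of them therefore lie in $[a/2,a)$.

Next consider Assumption 2. In (ii), large letters differ from the usual values by a shift, the probabilities decay at least geometrically, and $\log K_q(u)\asymp\log\log(1/u)$. Let $A$ be the set of pairs of values whose sum is at least $k-1$. Given the sum $s$, the first value is binomial or beta-binomial, with largest probability $O(s^{-c})$ for some $c>0$. This gives the required entropy.

In (iii), (iv) and (v), the tail $\PP(Y_0\ge k)$ has the respective orders
\begin{align*}
k^{1-\alpha},\qquad(\log k)^{1-\gamma}e^{-(\log k)^\gamma},\qquad(\log k)^{-\beta}.
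\end{align*}
Integrating these tails gives part (i) of Assumption 2. For part (ii), take the pairs whose first letter is at least $k$. Since $q_k/\PP(Y_0\ge k)\le C/k$, the conditional entropy is at least $\log k-C$. The same tails show that $\log K_q(u)$ has order $\log(1/u)$, $(\log(1/u))^{1/\gamma}$ and $u^{-1/\beta}$, respectively. In all cases $\Psi_q(u)\asymp u\log(1+K_q(u))$ by \eqref{reg1}, and inverting gives the stated orders.

In (i)--(iv), all moments of $I=I_q(Y_0)$ are finite. In (v), $\PP(I>t)\asymp t^{-\beta}$. For $\beta\le2$, Proposition \ref{prop:rate}(ii) gives the lower bound on $\eps_q(n)$. The upper bound follows from
\begin{align*}
n\eps_q(n)\le\big(n\E[I^2;I\le b]\big)^{1/2}+2n\E[I;I>b],\qquad b=n^{1/\beta}.
\end{align*}
\end{proof}

Fair bits have $\eps_p(n)=0$. Applying Corollary \ref{cor:optimal} in both directions therefore gives the table in the introduction. Its last row shows that no positive moment of the radius can be guaranteed for all countable sources of equal finite entropy.

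\medskip
\noindent\textit{Remark.} A heavier target can make the radius lighter, for the following reason. Within a window of length $n$, a code must leave about $n\eps(n)$ nats of output undecided. It can place this shortfall on a few rare letters. A postponed letter $k$ hides only about $\log k$ nats, which may be much less than $I_q(k)$, because postponing it already reveals that it is rare. This accounts for the factor $\log\log n$ in the Poisson case.
\medskip

Finally, we return to condition \eqref{zhao}. It is sufficient for the theorem of Harvey and Peres on countable alphabets. Within the family $q_k\asymp k^{-1}\exp(-(\log k)^\gamma)$, $0<\gamma\le1$, it holds only at $\gamma=1$, and it marks exactly where that theorem stops being true.

\begin{theorem}\label{thm:half}
Let $p$ and $q$ have the same entropy $h\in(0,\infty)$.
\begin{enumerate}[label=(\roman*)]
\item If $q$ satisfies \eqref{zhao} and $V(p)\ne V(q)$, then every finitary code $\phi$ from $p$ to $q$ has $\E R_\phi^{1/2}=\infty$.
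\item If $q_k\asymp k^{-1}\exp(-(\log k)^\gamma)$ with $0<\gamma<1$, and $V(p)$ is finite, then some finitary isomorphism $\phi$ from $p$ to $q$ has $\E R_\phi^{1/2}<\infty$, whether or not the varentropies agree.
\end{enumerate}
\end{theorem}
\begin{proof}
For (i), condition \eqref{zhao} says that $\E e^{rI_q(Y_0)}\le C_r$. Jensen's inequality, conditionally on an event of probability $u$, gives
\begin{align*}
\Psi_q(u)\le u\left(1+\frac1r\log\frac{C_r}u\right).
\end{align*}
Theorem \ref{thm:converse} and Proposition \ref{prop:rate}(iii) then imply $\E\min(R_\phi,n)\ge c\sqrt n/\log n$ for large $n$. Hence $\sum_nn^{-3/2}\E\min(R_\phi,n)$ diverges. This sum is at most $C\,\E R_\phi^{1/2}$.

For (ii), Theorems \ref{thm:main} and \ref{thm:families} give $\PP(R_\phi>n)=O(n^{-1/2}(\log n)^{-1/\gamma})$. Since $1/\gamma>1$, the series $\sum_nn^{-1/2}\PP(R_\phi>n)$ converges.
\end{proof}

\end{document}
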